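# Asymptotically Optimal Delay in Large-scale Heterogeneous Systems with Multiple Dispatchers, Size Predictions and Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest mean waiting time that non-communicating dispatchers can achieve in a large heterogeneous system where some or all servers report very rarely. Jobs arrive in Poisson streams and carry one of finitely many labels, such as a size prediction or a data location. Service times are light-tailed, and each FCFS server periodically broadcasts its backlog.

Let the number of servers $N$ grow and the load $1-\epsilon$ tend to one. The optimal mean number of waiting jobs per server then equals the value of an explicit convex program, up to $o(1/\epsilon)$. This holds provided that reporting periods and dispatcher arrival rates stay away from the critical scales $\epsilon^{-2}$ and $\epsilon^{2}$. The program resembles Kingman's formula, but it adds standard deviations instead of variances. With no reports and $o(N)$ dispatchers, it gives the large-system optimum within an additive constant at every load.

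The lower bounds cover all history-dependent policies. They follow from a job-by-job converse to Kingman's bound, which we prove using cumulative residual entropy.

## 1 Introduction

A large cluster is fed by many dispatchers, none of which sees the current state of the servers. Zhou, Shroff and Wierman [1] showed that this need not hurt. In their Local-Estimation-Driven (LED) framework, each dispatcher routes according to its own outdated estimates of the queue lengths. For fixed numbers of servers and dispatchers, a suitably tilted LED policy matches a single pooled server in heavy traffic. The requirement is that every estimate be refreshed with a probability bounded away from zero.

That theorem identifies a case in which decentralization is free. The same paper points to harder situations: heavily delayed information, data locality, and the many-server heavy-traffic regime. When information is poor, the pooled server is out of reach and a different benchmark is needed. Finding one is difficult because the dispatchers keep much freedom. They can remember what they sent, follow a common clock, and exploit whatever they know about each job.

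This paper asks: *what is the best delay that any policy can achieve in such a system, and how does it depend on the reports, the number of dispatchers, and the information about jobs?*

**Contributions.** First, we answer the question in the many-server heavy-traffic regime, for Poisson arrivals and finitely many light-tailed job types, away from two critical scales (Theorem 1). Each job has an *uncertainty* $s$ at each server:

- If the server's reporting period is much shorter than $\epsilon^{-2}$, then $s=0$.
- If the period is much longer and the job's dispatcher has arrival rate much larger than $\epsilon^2$, then $s$ is the standard deviation of the service time given the label.
- If the period is much longer and the dispatcher's rate is much smaller than $\epsilon^2$, then $s$ is the corresponding root mean square.

Up to $o(1/\epsilon)$, the optimal number of waiting jobs per server is the infimum, over static assignments of job types to server classes, of
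$$
\sum_{\text{server classes}}\frac{(\text{rate at which uncertainty arrives})^2}{2\,(\text{spare capacity})}.
$$

Second, with no reports and $o(N)$ dispatchers, this formula gives the optimum as $N\to\infty$ within an additive constant, at every load (Theorem 2).

Third, we prove a converse to Kingman's bound for an arbitrary deterministic schedule of non-identical, light-tailed jobs (Theorem 3). It is the source of both lower bounds.

The proofs face two obstacles. A policy can vary the mix of jobs at a server over time, and so controls both the noise entering a queue and the number of jobs that suffer from it. We handle this with a Lyapunov function of the *distribution* of the backlog. In addition, dispatchers can signal to each other through servers that report often. We handle this by conditioning on nearly everything, so that a rarely reporting server faces a fixed appointment schedule with independent no-shows.

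**Related work.** Local estimates are studied in [1, 2], and sparse feedback in [3, 4]. For a fixed number of servers, Luo and Zubeldia [5] prove heavy-traffic optimality with update periods $o(\epsilon^{-1/2})$, and Atar and Lipshutz [6] analyze a policy whose information delay is on the diffusion time scale. Chadaga and Modiano [7] derive index policies under partial observation. These works concern particular policies or families of policies. Gamarnik, Tsitsiklis and Zubeldia [8] prove a positive lower bound on delay for symmetric policies with limited memory and messages.

The closest earlier work concerns routing without feedback. For a single job type, round robin is optimal on identical servers [9]. For heterogeneous servers, asymptotically optimal periodic policies make each server a $D/GI/1$ queue in the large-system limit [10, 11]. For several types or known sizes, optimal assignments have been found within the class of *static* rules [12, 13]. Anselmi [14] combines size intervals with round robin and obtains vanishing waiting when sizes are known exactly. With exact sizes, full state information and a fixed number of servers, the heavy-traffic optimum is due to Xie, Grosof and Scully [15].

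The policy below builds on the architecture of [14] and on Kleinrock's square-root allocation of spare capacity [16]. To our knowledge, the matching lower bound over all policies is new for several job types with uncertain sizes, even with one dispatcher and no feedback. Theorem 3 is also related to appointment scheduling, where asymptotic results are known for identical jobs [17] and for the smallest-variance-first order [18]. The entropy functional we use was introduced in [19].

## 2 System Model and Preliminaries

### 2.1 System model

Time is slotted. There are $M$ dispatchers and $N$ servers. The servers belong to finitely many classes $k\in\mathcal K$, and class $k$ has $\beta_kN$ servers. Jobs belong to finitely many types $i\in\mathcal I$. The type is everything that a dispatcher can see about a job.

**Arrivals.** At the start of each slot, dispatcher $m$ receives a Poisson number of type-$i$ jobs with mean $\lambda_{mi}$. These numbers are independent across dispatchers, types and slots, and the dispatchers may have unequal loads. Write $\sum_m\lambda_{mi}=N\lambda_i$ and $\lambda_\Sigma=\sum_i\lambda_i$. Each job is immediately sent to a server of a class compatible with its type. Jobs arriving together may go to different servers.

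**Service.** A type-$i$ job at a class-$k$ server has an independent service time distributed as $S_{ik}>0$, with mean $x_{ik}$ and standard deviation $\nu_{ik}$. Each $S_{ik}$ has a finite exponential moment. Unlike in [1], the randomness of service is attached to jobs, which allows size predictions and data locality.

**Queue dynamics.** Servers start empty and perform one unit of work per slot in FCFS order. Simultaneous arrivals are ordered by dispatcher index and then by sending order. The backlog $W_n(t)$ is the unfinished work at server $n$ just before the arrivals of slot $t$. If $A_n(t)$ is the work arriving in that slot, then
$$
W_n(t+1)=\big(W_n(t)+A_n(t)-1\big)^+ .
$$

**Reports and policies.** Every server of class $k$ broadcasts its backlog to all dispatchers at the multiples of $\tau_k$, where $1\le\tau_k\le\infty$. There is no other communication. A dispatcher may route by any function of the time, its own arrival history, the reports so far, the model parameters, and a random seed. Seeds may be shared.

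The cost of a policy is
$$
J=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\big[\text{total waiting time of the jobs arriving before }T\big].
$$
This is the mean number of waiting jobs per server, and $J/\lambda_\Sigma$ is the mean waiting time. Let $J^*$ be the infimum of $J$ over all policies.

### 2.2 Load and the large-scale regime

A *flow* is an array $f_{ik}\ge0$, supported on compatible pairs, with $\sum_kf_{ik}=\lambda_i$. Define
$$
\Delta_k(f)=\beta_k-\sum_if_{ik}x_{ik},\qquad \epsilon=\max_f\min_k\frac{\Delta_k(f)}{\beta_k}.
$$
Thus $\Delta_k$ is the spare capacity of class $k$, and the load is $1-\epsilon$. We assume $0<\epsilon<1$ and let $f^0$ be a maximizing flow. No resource pooling condition is imposed.

**Definition 1 (Large-scale regime).** The types, classes and service distributions are fixed, and the $\beta_k$ are bounded away from zero. We let $N\to\infty$ and $\epsilon\to0$, at any relative speed, subject to two conditions.

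(a) Each class is either *fresh*, meaning $\epsilon^2\tau_k\to0$, or *stale*, meaning $\epsilon^2\tau_k\to\infty$.

(b) The dispatchers are divided into *major* and *minor* ones. The number of major dispatchers is $M_1=o(N/\epsilon^2)$. Each minor dispatcher has total arrival rate at most $\eta=o(\epsilon^2)$.

With equal loads, (b) covers both $M\ll N/\epsilon^2$ and $M\gg N/\epsilon^2$. By splitting types in two, we may assume that each type arrives only at major or only at minor dispatchers. We call the type major or minor accordingly.

**Definition 2 (Uncertainty and the benchmark).** Set
$$
s_{ik}=\begin{cases}0,&k\text{ fresh},\\ \nu_{ik},&k\text{ stale and }i\text{ major},\\ \sqrt{\nu_{ik}^2+x_{ik}^2},&k\text{ stale and }i\text{ minor},\end{cases}
$$
and
$$
G(f)=\sum_k\frac{\big(\sum_if_{ik}s_{ik}\big)^2}{2\Delta_k(f)},\qquad V=\inf\{G(f):\Delta_k(f)>0\text{ for all }k\}.\tag{1}
$$

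The function $G$ is convex, and $V\le G(f^0)\le C/\epsilon$. Here and below, $C$ denotes constants that depend only on $\mathcal I$, $\mathcal K$, the service distributions and a lower bound on the $\beta_k$.

### 2.3 Light tails

Fix $b>0$ such that each of the variables $Z=S_{ik}$ and $Z=S_{ik}-x_{ik}$ satisfies
$$
\mathbb E|Z|^r\le\tfrac{r!}{2}\,b^{r-2}\,\mathbb EZ^2\quad\text{for all integers }r\ge2.
$$
The exponential moments guarantee that such a $b$ exists. Say that $Y$ has *variance proxy* $v$ if
$$
\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le\frac{v\theta^2}{2(1-b\theta)},\qquad 0\le\theta<1/b.\tag{2}
$$
Expanding the exponential and using $\log y\le y-1$ gives two facts:

- $S_{ik}$ has variance proxy $\nu_{ik}^2$.
- The product of $S_{ik}$ and an independent Bernoulli($q$) variable has variance proxy $q\,\mathbb ES_{ik}^2$.

## 3 Main Results

### 3.1 The optimal delay

**Theorem 1.** *In the regime of Definition 1,*
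$$
J^*=V+o(1/\epsilon).
$$

*Proof.* See Sections 5.2 and 5.3.

The theorem gives the exact leading constant whenever $V$ is of order $1/\epsilon$. If all classes are fresh, it says only that $J^*=o(1/\epsilon)$.

Without reports, the benchmark is also accurate outside heavy traffic.

**Theorem 2.** *Suppose that there are no reports, and define $V$ with $s_{ik}=\nu_{ik}$.*

*(a) For every $N$, $M$ and $\epsilon$, every policy satisfies $J\ge V-1-b\lambda_\Sigma$. This holds even if every dispatcher knows all past and future arrivals and their types.*

*(b) If the $\lambda_i$ and $\beta_k$ are fixed, $N\to\infty$ and $M=o(N)$, then $\limsup J^*\le V+\lambda_\Sigma$.*

*Proof.* See Sections 5.2 and 5.3.

Since $\lambda_\Sigma\le1/\min x_{ik}$, the gap between (a) and (b) is bounded uniformly in the load. Both lower bounds rest on the following inequality for a single queue.

**Theorem 3.** *An FCFS server starts with a deterministic backlog and receives finitely many jobs at deterministic times in $[0,L)$, in a deterministic order. Their service times $Y_j\ge0$ are independent, with positive means and variance proxies $v_j$. Let $w_j$ be the mean wait of job $j$, and let $I$ be the idle time in $[0,L]$. Then*
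$$
\sum_j\frac{2\operatorname{Var}Y_j-v_j}{2\,(w_j+\mathbb EY_j+b)}\ \le\ \mathbb EI+\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}.\tag{3}
$$

*Proof.* See Section 5.1.

When $v_j=\operatorname{Var}Y_j$, the numerator in (3) is the variance. Kingman's bound says that, in a $D/GI/1$ queue, idle time $\nu^2/(2w)$ per job suffices for mean wait $w$. Theorem 3 says that, for large waits, essentially this much idle time is necessary. The requirements add over jobs, however the jobs are mixed and spaced.

**High-level proof idea.** By (3), jobs with uncertainties $s_j$ and mean waits $w_j$ consume spare capacity of about $\sum_js_j^2/(2w_j)$. The Cauchy–Schwarz inequality then bounds $\sum_jw_j$ from below by $(\sum_js_j)^2$ divided by twice the spare capacity. This gives (1).

For equality, the wait of each job must be proportional to its uncertainty. We arrange this by giving each type its own servers. A major dispatcher can smooth its arrivals by round robin. A minor dispatcher sees too few jobs to do so, which explains the extra term $x_{ik}^2$ in its uncertainty.

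### 3.2 A policy that attains the benchmark

The policy has two parameters, a number $\delta\in(0,1/4)$ and an integer $g\ge2$.

**(a) Flow.** Choose a flow $f^*$ with positive spare capacities and $G(f^*)\le V+\delta$. Put $f=(1-\delta)f^*+\delta f^0$ and $\Delta_k=\Delta_k(f)$. By convexity,
$$
G(f)\le V+C\delta/\epsilon,\qquad \Delta_k\ge\delta\epsilon\beta_k.\tag{4}
$$

**(b) Stale classes.** Give each type-$i$ job in class $k$ the padding
$$
d_{ik}=\min\Big\{\frac1\delta,\ \Delta_k\Big(\frac{(1-\delta)s_{ik}}{\sum_jf_{jk}s_{jk}}+\frac{\delta}{\lambda_\Sigma}\Big)\Big\},
$$
where a fraction with zero denominator is read as zero. Then $\sum_if_{ik}d_{ik}\le\Delta_k$.

Represent the servers of the class by the unit intervals of $[0,\beta_kN]$. Give the types consecutive intervals of lengths $Nf_{ik}(x_{ik}+d_{ik})$. A server is to receive type $i$ at a rate equal to its overlap with that interval, divided by $x_{ik}+d_{ik}$.

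A server lying inside one type's interval is *dedicated*. Form the dedicated servers of each major type into *groups* of $g$, leaving fewer than $g$ over.

**(c) Fresh classes.** Divide the servers into *blocks* with between $g$ and $2g$ members. A block of $r$ servers is to receive type $i$ at rate $rf_{ik}/\beta_k$.

**(d) Dispatching.** The *destinations* are the groups, the blocks and the remaining individual servers. For each type $i$, partition $[0,N\lambda_i]$ twice into consecutive intervals, once by the dispatchers' rates and once by the destinations' rates. Each dispatcher picks a destination independently for each job, with probabilities proportional to the overlaps.

Within a group, each dispatcher uses its own round-robin pointer, started independently and uniformly. Within a block, it uses the report-based rule of Appendix B.

### 3.3 Examples

In these examples, $X$ is the type of a random job and $S$ is its service time. Their joint law is fixed.

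**Example 1 (Size predictions).** Let all servers be identical and stale, and let all dispatchers be major. The optimal mean wait is
$$
\frac{\big(\mathbb E\sqrt{\operatorname{Var}(S\mid X)}\big)^2}{2\epsilon\,\mathbb ES}+o(1/\epsilon).
$$
Suppose that predictions have relative error $c$, so that $\operatorname{Var}(S\mid X)=c^2\,\mathbb E[S\mid X]^2$. The leading term becomes $c^2\,\mathbb ES/(2\epsilon)$, *whatever the distribution of the predicted sizes*. If all dispatchers are minor, it becomes $(1+c^2)\,\mathbb ES/(2\epsilon)$.

**Example 2 (Monitoring part of the system).** Let the servers be identical, except that a fraction $\alpha\in(0,1)$ is fresh and the rest are stale. With one type, the leading constant is $(1-\alpha)^2$ times its value with no fresh servers. Monitoring half of the servers therefore removes three quarters of the leading term. With several types, (1) fills the fresh servers with the types that have the largest ratio of stale-server uncertainty to mean service time.

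**Example 3 (Heterogeneous speeds).** Let $S_{ik}=S_i/\mu_k$, with all pairs compatible, all classes stale and all dispatchers major. Let the $\beta_k$ be fixed. Optimizing the division of spare capacity gives
$$
\epsilon J^*\to\frac{\big(\min_f\sum_{i,k}f_{ik}\,\nu_i\,\mu_k^{-1/2}\big)^2}{2\sum_k\beta_k\mu_k}.
$$
Here $\nu_i$ is the standard deviation of $S_i$, and the minimum is over limiting flows that fill every class exactly. It sends the types with the largest coefficients of variation to the fastest servers.

## 4 Discussion

### 4.1 Insights from the benchmark

**Balancing can be far from optimal.** The analysis in [1] drives all queues toward equality. Now suppose that there are no reports and that all types have the same mean wait $w$ in class $k$. Applying Jensen's inequality to each type in (7) below gives
$$
\sum_i\frac{f_{ik}\nu_{ik}^2}{2(w+x_{ik}+b)}\le\Delta_k(f).
$$
In Example 1, equal waits therefore exceed the optimum by an asymptotic factor of at least $\mathbb E\operatorname{Var}(S\mid X)\big/\big(\mathbb E\sqrt{\operatorname{Var}(S\mid X)}\big)^2$, when this ratio is defined. The factor can be arbitrarily large.

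**Reports can be priced in capacity.** In the lower bound (8), a report every $\tau$ slots counts for no more than extra capacity of order $\tau^{-1/2}$. The proof allows a report to contain the entire history of its server. It also applies to random report times of mean rate $1/\tau$ that are independent of the rest of the system, by conditioning on those times.

### 4.2 Limitations and refinements

Theorem 1 does not cover reporting periods of exact order $\epsilon^{-2}$ or dispatcher rates of exact order $\epsilon^2$. Theorem 2(a) holds for every $N$, but the matching upper bounds need $N\to\infty$. The policy uses the model parameters, and its fresh servers report unfinished work rather than job counts. Removing these restrictions is left open.

## 5 Proofs

We use two published inequalities.

**Kingman's inequality [20].** If $X_1,X_2,\dots$ are i.i.d. with mean $-a<0$ and variance $\sigma^2$, then
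$$
\mathbb E\sup_{h\ge0}\sum_{j\le h}X_j\le\frac{\sigma^2}{2a}.
$$

**Móricz's inequality [21], in a special case.** Suppose that $e_0=0$ and $\mathbb E(e_{u'}-e_u)^4\le B(u'-u)^{3/2}$ for all integers $0\le u<u'$. Then
$$
\mathbb E\max_{u\le U}e_u^4\le C_0BU^{3/2},
$$
where $C_0$ is an absolute constant.

### 5.1 Proof of Theorem 3

For a random variable $X\ge0$ with finite variance, define
$$
\Phi(X)=\sup\mathbb E[X(\xi-1)],
$$
where the supremum is over all couplings of $X$ with a unit exponential variable $\xi$. This is the cumulative residual entropy $-\int_0^\infty\mathbb P(X>z)\log\mathbb P(X>z)\,dz$ of [19]. We use only the coupling definition.

**Lemma 1.**

*(i) $0\le\Phi(X)\le\sqrt{\operatorname{Var}X}$.*

*(ii) For $u\ge0$, $\ \Phi((X-u)^+)\ge\Phi(X)-\mathbb E(u-X)^+$.*

*(iii) If $Y\ge0$ is independent of $X$, with positive mean and variance proxy $v$, then*
$$
\Phi(X+Y)\ge\Phi(X)+\frac{2\operatorname{Var}Y-v}{2(\mathbb EX+\mathbb EY+b)}.
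$$

*Proof.* (i) The independent coupling gives the lower bound. Cauchy–Schwarz gives the upper bound.

(ii) Write $(X-u)^+=X-u+(u-X)^+$. Then use $\mathbb E(\xi-1)=0$ and $\xi-1\ge-1$.

(iii) Take any coupling $(X,\xi)$, independent of $Y$. Put
$$
a=\mathbb EX+\mathbb EY,\quad\theta=\frac1{a+b},\quad\Lambda=\log\mathbb Ee^{\theta(Y-\mathbb EY)},\quad h=\theta(Y-\mathbb EY)-\Lambda.
$$
Since $\mathbb Ee^h=1$, the continuous variable $\xi+h$ has tail
$$
\bar F(z)=\mathbb E\min\{1,e^{h-z}\}\le e^{-z}.
$$
Hence $\xi'=-\log\bar F(\xi+h)$ is a unit exponential variable, and $\xi'\ge\xi+h$. Because $X+Y\ge0$,
$$
\Phi(X+Y)\ge\mathbb E[(X+Y)(\xi-1+h)]=\mathbb E[X(\xi-1)]+\theta\operatorname{Var}Y-a\Lambda.
$$
Finally, $1-b\theta=a\theta$, so (2) gives $a\Lambda\le v\theta/2$. Take the supremum over couplings. ∎

To prove Theorem 3, follow $\Phi$ of the backlog through time. It starts at zero. Between arrivals, by (ii), it falls by at most the expected idle time. At the arrival of job $j$, the backlog has mean $w_j$ and is independent of $Y_j$. By (iii), $\Phi$ then changes by at least the $j$th term on the left of (3).

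By (i), the final value of $\Phi$ is at most the standard deviation of the backlog at time $L$. That backlog is 1-Lipschitz in each $Y_j$, so the Efron–Stein inequality bounds its variance by $\sum_j\operatorname{Var}Y_j$. Adding the changes gives (3). ∎

### 5.2 Proof of the lower bounds in Theorems 1 and 2

Fix a policy with $J<\infty$ and a positive integer $L$ with $\eta L\le1/4$. For Theorem 2(a), regard all classes as stale and all dispatchers as major, take $L=\infty$, and read $\eta L$ as zero.

Fix a horizon $T$, a stale class $k$ and a server $n$ of that class. Cut $[0,T)$ into *windows* at the multiples of $L$ and at the report times of $n$. There are at most $1+T/L+T/\tau_k$ windows.

**Step 1: A deterministic schedule in each window.** Represent the arrivals at a minor dispatcher $m$ during a window as the first $K_m$ terms of an i.i.d. sequence of (slot, type) marks. Here $K_m$ is an independent Poisson variable with mean $a_m\le\eta L$.

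Call $m$ *quiet* if $K_m\le1$. In that case, call its first mark a *candidate*. Given that $m$ is quiet, its candidate is a real job with probability
$$
q_m=\frac{a_m}{1+a_m}\le\eta L,
$$
independently of the mark and of the other dispatchers. The destination of a candidate is the server to which the policy would send it if it were real.

Now reveal the following:

- the entire history before the window, including all service times, and the seeds;
- all arrivals at major dispatchers;
- the set of quiet dispatchers and their candidates;
- the arrivals during the window at the other minor dispatchers.

Then run the window in time order, examining the remaining variables as they become needed, with two exceptions. Never examine the service time of a job sent to $n$. Never examine whether a candidate destined for $n$ is real.

The run is possible because neither exception can affect a routing decision within the window. Server $n$ does not report there, and a quiet dispatcher has no other job to route. In particular, all reports from other servers are determined by the examined variables.

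Let $\mathcal G$ be the information obtained. The choice of which variables to examine depended only on values already seen. Hence, given $\mathcal G$, the unexamined variables remain independent, with their original laws.

Thus, given $\mathcal G$, server $n$ has a deterministic initial backlog and a deterministic ordered list of entries. Entry $j$ has a type $i$, and its service time $Y_j$ is $S_{ik}$ times an independent Bernoulli($q_j$) variable. For a revealed job, $q_j=1$. For a candidate, $q_j\le\eta L$.

Write $x_j=x_{ik}$ and $s_j=s_{ik}$, and let $w_j$ be the conditional mean wait of the entry. Call an entry *counted* if it comes from a major or a quiet dispatcher. With the proxies of Section 2.3, a revealed job has $2\operatorname{Var}Y_j-v_j=\nu_{ik}^2\ge0$. A candidate has
$$
2\operatorname{Var}Y_j-v_j=q_j\mathbb ES_{ik}^2-2q_j^2x_{ik}^2\ge(1-2\eta L)\,q_js_j^2.\tag{5}
$$
Apply Theorem 3 and discard the nonnegative terms of the uncounted entries:
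$$
(1-2\eta L)\sum_{j\text{ counted}}\frac{q_js_j^2}{2(w_j+x_j+b)}\le\mathbb E[I\mid\mathcal G]+C\Big(\sum_jq_j\Big)^{1/2}.\tag{6}
$$

**Step 2: Summing over windows and servers.** Let $NTf^T_{ik}$ be the expected number of type-$i$ jobs sent to class $k$ before $T$. Then $f^T$ is a flow. Let $NTJ_k^T$ be the expected total wait of the jobs sent to class $k$ before $T$.

A job's routing decision precedes the draw of its service time. The expected idle time of the class is therefore
$$
NT\Delta_k(f^T)+\sum_{n\in k}\mathbb EW_n(T).
$$
Let $\sum'$ range over the counted entries in all windows of all servers of class $k$. Sum (6), take expectations, and apply Cauchy–Schwarz to the square roots:
$$
\frac{1-2\eta L}{NT}\,\mathbb E\sum\nolimits'\frac{q_js_j^2}{2(w_j+x_j+b)}\le\Delta_k(f^T)+\frac{\sum_n\mathbb EW_n(T)}{NT}+C\sqrt{\frac1{\tau_k}+\frac1L+\frac1T}.\tag{7}
$$

Given $\mathcal G$, the wait of an entry is independent of whether that entry is real. Hence
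$$
\frac1{NT}\,\mathbb E\sum\nolimits'q_j(w_j+x_j+b)\le J_k^T+\sum_if^T_{ik}(x_{ik}+b).
$$
A job is uncounted only if its dispatcher is minor and receives another job between the same two multiples of $L$. The expected number of such jobs is at most $\eta L\lambda_\Sigma NT$. Hence
$$
\frac1{NT}\,\mathbb E\sum\nolimits'q_js_j\ge\sum_if^T_{ik}s_{ik}-C\eta L.
$$

We next remove the terminal backlog from (7). A job with service time $S$ and wait $D$ contributes at most $S(D+S)$ to $\sum_tW_n(t)$. Given its type and server, $S$ is independent of $D$. Since $J<\infty$, it follows that
$$
\sum_{t\le T}\sum_n\mathbb EW_n(t)=O(T).
$$
We can therefore let $T\to\infty$ along a sequence on which $\sum_n\mathbb EW_n(T)$ is bounded. Pass to a subsequence on which $f^T\to f$ and $J_k^T\to J_k$ for every class. Then $\sum_kJ_k\le J$, and $\Delta_k(f)\ge0$ for every class.

Put $a_k=\sum_if_{ik}s_{ik}$. By Cauchy–Schwarz,
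$$
\Big(\mathbb E\sum\nolimits'q_js_j\Big)^2\le\mathbb E\sum\nolimits'q_j(w_j+x_j+b)\cdot\mathbb E\sum\nolimits'\frac{q_js_j^2}{w_j+x_j+b}.
$$
Combining the preceding bounds gives, for a constant $C_1$,
$$
(1-2\eta L)\big((a_k-C_1\eta L)^+\big)^2\le2\Big(J_k+\sum_if_{ik}(x_{ik}+b)\Big)\Big(\Delta_k(f)+C_1\sqrt{\tfrac1{\tau_k}+\tfrac1L}\Big).\tag{8}
$$

**Step 3: Comparison with $V$.** Let $\delta\in(0,1/4)$ satisfy
$$
\eta L\le\delta,\qquad C_1\sqrt{1/\tau_k+1/L}\le\delta\epsilon\beta_k\quad\text{for every stale }k.
$$
Fresh classes have $a_k=0$, and $\sum_{i,k}f_{ik}x_{ik}\le1$. Thus (8) implies
$$
\sum_k\frac{\big((a_k-C_1\delta)^+\big)^2}{2(\Delta_k(f)+\delta\epsilon\beta_k)}\le\frac{J+1+b\lambda_\Sigma}{1-2\delta}.
$$
The flow $f'=(f+\delta f^0)/(1+\delta)$ has positive spare capacities, and
$$
V\le G(f')\le\sum_k\frac{(a_k+C\delta)^2}{2(\Delta_k(f)+\delta\epsilon\beta_k)}.
$$
The triangle inequality for the weighted Euclidean norm now yields
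$$
\sqrt V\le\sqrt{\frac{J+1+b\lambda_\Sigma}{1-2\delta}}+C\sqrt{\delta/\epsilon}.\tag{9}
$$

In Theorem 2(a), every $\delta\in(0,1/4)$ is admissible, and letting $\delta\to0$ proves the claim. All arrivals were revealed in Step 1, so the argument allows dispatchers to know them in advance.

In Theorem 1, choose $L$ with $\epsilon^2L\to\infty$ and $\eta L\to0$. We can then take $\delta\to0$, independently of the policy. Since $V\le C/\epsilon$, inequality (9) gives $J^*\ge V-o(1/\epsilon)$. ∎

### 5.3 Proof of the upper bounds in Theorems 1 and 2

Use the policy of Section 3.2. Constants $c_\delta,C_\delta>0$ may depend on $\delta$, but not on $g$. By (4), we have $c_\delta\epsilon\le d_{ik}\le1/\delta$. Each destination receives independent Poisson streams at its prescribed rates.

First consider an individual server of stale class $k$ that receives type $i$ at rate $\phi_i$. Its work per slot has variance $\sum_i\phi_i\mathbb ES_{ik}^2$ and mean at most $1-\sum_i\phi_id_{ik}$. Kingman's inequality bounds its mean backlog. The other work arriving in a job's slot has mean at most one. Thus a job's mean wait is at most
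$$
\frac{\sum_i\phi_i\mathbb ES_{ik}^2}{2\sum_i\phi_id_{ik}}+1.
$$
For a server dedicated to a minor type, this equals $s_{ik}^2/(2d_{ik})+1$. At most $Cg$ other individual servers are used, and for each of them the bound is at most $C_\delta/\epsilon$.

The next two lemmas handle groups and blocks.

**Lemma 2.** *Consider a group for type $i$ in class $k$ that is fed by $D+1$ dispatchers. The mean wait of its jobs is at most*
$$
\frac{\nu_{ik}^2}{2(1-2\delta)d_{ik}}+1+\frac{C_\delta}{\epsilon}\Big(\frac1g+(\epsilon^2D)^{1/5}\Big).
$$

*Proof.* See Appendix A.

**Lemma 3.** *Fix $\delta$ and $g$ in the regime of Definition 1. There is a routing rule within blocks such that, eventually, every block has mean number of waiting jobs per server at most $C_\delta/(g\epsilon)$.*

*Proof.* See Appendix B.

By (4) and the definition of the padding, the leading terms contribute at most
$$
\sum_{k\text{ stale}}\sum_i\frac{f_{ik}s_{ik}^2}{2(1-2\delta)d_{ik}}\le\frac{G(f)}{(1-\delta)(1-2\delta)}+C\delta\le V+\frac{C\delta}{\epsilon}.
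$$
Each dispatcher feeding a group, after the first, corresponds to a boundary between dispatcher intervals that lies inside the group's interval. The values of $D$ therefore sum to at most $|\mathcal I|M_1$ over all groups. There are at most $N/g$ groups, and each receives jobs at rate at most $Cg$. By concavity of $D^{1/5}$,
$$
J\le V+\lambda_\Sigma+\frac{C\delta}{\epsilon}+\frac{C_\delta}{\epsilon}\bigg(\frac1g+\frac gN+\Big(\frac{g\epsilon^2M_1}{N}\Big)^{1/5}\bigg).\tag{10}
$$

For Theorem 1, multiply (10) by $\epsilon$ and take the limit in Definition 1. Then let $g\to\infty$, and finally $\delta\to0$.

For Theorem 2(b), there are no blocks, $\epsilon$ is fixed, and $M_1=M=o(N)$. Let $N\to\infty$, then $g\to\infty$, and finally $\delta\to0$. ∎

## 6 Conclusion

We have found the leading heavy-traffic term of the optimal delay in a large heterogeneous system with multiple dispatchers, away from the critical reporting and arrival scales. At a stale server, a job of uncertainty $s$ needs about $s^2/(2w)$ units of spare capacity to have mean wait $w$. Giving each type its own servers attains this price, and no use of memory, timing or signalling lowers it. The main open case is the critical reporting period, of order $\epsilon^{-2}$.

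## Appendix A: Proof of Lemma 2

Drop the indices $i,k$. Each server of the group receives jobs at rate $\phi=1/(x+d)$, and $c_\delta\le\phi\le C$.

Tag a job. By the Palm property of Poisson processes, the other jobs arrive according to the original Poisson streams. Let $K_u$ be the number of other jobs sent to the group in the last $u$ slots, including the current one. Then $K_u$ is Poisson with mean $g\phi u$.

Now consider only the $D$ other dispatchers. Let $e_u$ be the number of jobs they sent to the tagged job's server in those slots, minus $1/g$ times the number they sent to the group. Going backward from the tagged job, its own dispatcher uses the same server for every $g$th job. Hence at most $K_u/g+e_u$ jobs from the last $u$ slots are ahead of the tagged job.

Let $S_1,S_2,\dots$ be the service times of its predecessors, in reverse order. They are i.i.d., because routing to a group uses no reports. Put $x'=x+(1-2\delta)d$, so that $1=\phi x'+2\delta\phi d$. Unrolling the backlog recursion bounds the wait by
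$$
1+\sup_h\sum_{j\le h}(S_j-x')+\sup_u\big[x'(K_u/g-\phi u)-\delta\phi du\big]+\sup_u\big[x'e_u-\delta\phi du\big].\tag{11}
$$
By Kingman's inequality, the first supremum has mean at most $\nu^2/(2(1-2\delta)d)$. The second has mean at most $x'^2/(2g\delta d)\le C_\delta/(g\epsilon)$. The third is zero if $D=0$, so assume $D\ge1$.

Condition on the arrival counts and the tagged job's server. The other pointers are then independent and uniform. A dispatcher that sends $K$ jobs to the group in some interval contributes a centered variable to the increment of $e$ over that interval. This variable is bounded by one and has variance at most $\min\{1,K/g\}$.

The conditional variance $v$ of $e_{u'}-e_u$ is thus at most $\min\{D,(K_{u'}-K_u)/g\}$. Its conditional fourth moment is at most $3v^2+v$. Taking expectations,
$$
\mathbb E(e_{u'}-e_u)^4\le CD^{1/2}(u'-u)^{3/2}.
$$

Put $\kappa=\delta\phi d/x'\ge c_\delta\epsilon$. For $z>0$, Móricz's and Markov's inequalities give
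$$
\mathbb P\Big(\sup_u(e_u-\kappa u)>z\Big)\le\sum_{j\ge0}\mathbb P\Big(\max_{u\le2^jz/\kappa}e_u>2^{j-1}z\Big)\le CD^{1/2}\kappa^{-3/2}z^{-5/2}.
$$
Integrate the minimum of this bound and one. The third supremum in (11) then has mean at most
$$
C_\delta D^{1/5}\epsilon^{-3/5}=C_\delta\epsilon^{-1}(\epsilon^2D)^{1/5}.\qquad∎
$$

## Appendix B: Proof of Lemma 3

This is a drift argument in the style of [22]. Let the block have $r\in[g,2g]$ servers. Its load per server is $1-\gamma$, where $\gamma=\Delta_k/\beta_k\ge\delta\epsilon$. Routing within the block ignores types.

If $\gamma\ge g\epsilon$, route uniformly at random. Kingman's inequality then gives the claim. Assume from now on that $\delta\epsilon\le\gamma<g\epsilon$. Constants $C'$ may depend on both $\delta$ and $g$.

**The rule.** Use frames of length $\ell$, a multiple of $\tau_k$ with $\ell\to\infty$ and $\epsilon^2\ell\to0$. At the start of a frame, let $z_1,\dots,z_r$ be the reported backlogs, and put
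$$
Z=\sum_nz_n,\qquad\bar z=Z/r,\qquad R=\max_n|z_n-\bar z|,\qquad\alpha=\min\{1,\ell/(2R)\}.
$$
Throughout the frame, send each job independently to server $n$ with probability
$$
\frac{1-\gamma+\alpha(\bar z-z_n)/\ell}{r(1-\gamma)}.
$$
These are probabilities once $\gamma\le1/2$.

**One frame.** Given the past, each server receives compound Poisson work with mean at most $3/2$ per slot. Let $\Xi$ be $\gamma\ell$ plus the largest absolute centered partial sum of this work, over all servers and times in the frame. By Doob's inequality,
$$
\mathbb E[\Xi^4\mid\text{past}]\le C'\ell^2.
$$

Define $y_n(u)=z_n+\alpha(\bar z-z_n)u/\ell$. This is at least $\max\{0,\bar z-R\}$. Before reflection at zero, the backlog after $u$ slots differs from $y_n(u)$ by at most $\Xi$. Each server therefore idles for at most $\Xi$, and its actual backlog stays within $2\Xi$ of $y_n(u)$.

Let $I\le r\Xi$ be the total idle time in the frame, and let primes on $R$ and $Z$ denote their values at the start of the next frame. Then
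$$
R'\le(R-\ell/2)^++4\Xi,\qquad Z'I\le r(R+3\Xi)I.\tag{12}
$$
For the second inequality, note that $I>0$ forces $y_n(u)\le\Xi$ for some $n$ and $u$, and hence $\bar z\le R+\Xi$.

**The imbalance.** Write $\langle\cdot\rangle$ for the limit superior of the average expectation over frames. Put $\rho=R/\sqrt\ell$. The first inequality in (12) gives
$$
\mathbb E[\rho'^4-\rho^4\mid\text{past}]\le-\rho^3\min\{\rho,\sqrt\ell/2\}+C'(\rho^3+1).
$$
For large $\ell$, the right side is at most $-\rho^3+C'$, after enlarging $C'$. Summing over frames gives $\langle R^3\rangle\le C'\ell^{3/2}$.

**The total backlog.** We have $Z'=Z+X+I$, where $X$ has conditional mean $-r\gamma\ell$ and conditional variance at most $Cr\ell$. Since $Z'^2\le(Z+X)^2+2Z'I$,
$$
\mathbb E[Z'^2-Z^2]\le-2r\gamma\ell\,\mathbb EZ+Cr\ell+(r\gamma\ell)^2+2\,\mathbb E[Z'I].\tag{13}
$$
By (12), $\langle Z'I\rangle$ is finite, so $\mathbb EZ^2$ grows at most linearly in the number of frames. Thus $\mathbb EZ$ grows sublinearly, which implies $\langle I\rangle=r\gamma\ell$. By (12) and Cauchy–Schwarz,
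$$
\langle Z'I\rangle\le r\,\langle I\rangle^{1/2}\big\langle I(R+3\Xi)^2\big\rangle^{1/2}\le C'(\epsilon\ell)^{1/2}\ell^{3/4}=o(\ell).
$$
Averaging (13) now gives $\langle Z\rangle\le C/\gamma$ eventually, with $C$ independent of $g$.

Within a frame, the total backlog is at most $Z+2r\Xi$. Given the past, each server receives Poisson arrivals at rate at most $C$. Their mean wait is at most its current backlog plus $3/2$. The mean number of waiting jobs per server is therefore at most
$$
\frac{C}{r\gamma}+C'\sqrt\ell\le\frac{C}{g\delta\epsilon}+o(1/\epsilon).
$$
Since $g$ is fixed, this is eventually at most $C_\delta/(g\epsilon)$. ∎
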